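# Sharp Stepsize Limits for Adaptive Importance Sampling of Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—SGD-AIS draws each of $n$ training examples with a probability determined by its last observed gradient norm. Liu, Wang, Li and So proved that this reduces the variance of stochastic gradient descent (SGD) when the gradients are bounded, every example is revisited regularly, and the stepsize is $\eta=O(1/(nL))$. We show that the same algorithm reduces the time-averaged variance for stepsizes up to order $\min\{(nL^2)^{-1/2},(n^2L^2\lambda)^{-1/3}\}$, without the first two conditions. Here $L$ measures smoothness, and $\lambda\le L$ bounds the negative curvature of the objective. For $\lambda\gg L/\sqrt n$, no sampling rule based on past gradients has a better threshold. We also determine the minimax long-run excess over the optimal sampling variance. With gradients bounded by $G$, it has order $G^2\min\{1,(n^2L^2\lambda\eta^3)^{1/4}\}$ on an explicit range of stepsizes. The lower bounds use a bounded objective in two variables, on which the sampling noise itself carries the iterates into unexplored regions.**

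## I. Introduction

Many learning tasks amount to minimizing an empirical risk,

$$\min_{\mathbf w\in\mathbb R^d}\Big\{F(\mathbf w):=\frac1n\sum_{i=1}^n f_i(\mathbf w)\Big\}.\tag{1}$$

SGD estimates $\nabla F$ from one sampled component. The variance is smallest when components are sampled in proportion to their current gradient norms [15], but computing those norms costs a full pass over the data. The method SGD-AIS of Liu et al. [10] uses the last observed norms instead. It gives them a weight $\alpha_k\in[\underline\alpha,\overline\alpha]$ and assigns the remaining weight to the uniform distribution.

The main theorem of [10] assumes that the iterates stay in a compact set. On that set the component gradient norms have maximum $G$, mean at least $\delta G$, and empirical variance at least $\rho G^2$. Every index must also occur in every $N$ consecutive iterations. With $\varepsilon=1-\overline\alpha$ and $t=L\eta N$, the variance is then below that of uniform sampling by $\gamma G^2$, where

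$$\gamma=\underline\alpha\rho-\frac{\overline\alpha\,t}{\varepsilon^3\delta-\varepsilon^2t},\tag{2}$$

provided $t<\varepsilon\delta$ and $\gamma>0$. Since $N\ge n$, this requires $\eta<1/(nL)$. An entire epoch then has a smaller total stepsize than one standard step of gradient descent.

This paper determines how far that restriction can be relaxed. A stored norm becomes useless once the iterate has moved a distance of order $G/L$. Over $n$ steps, noise moves it by about $\eta G\sqrt n$. Negative curvature can also convert noise into a steady drift of $\eta G\sqrt{\lambda\eta}$ per step, even when $F$ is bounded. We prove that these two effects account for all long-run staleness (Theorem 1), and that no sampling rule escapes the second (Theorem 3). Under the hypotheses of [10], we also obtain its per-iteration conclusion with a strictly larger $\gamma$ (Theorem 2).

### A. Related Works

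Fixed importance sampling distributions built from Lipschitz constants are studied in [11], [15]. Papa et al. [12] mix last observed norms with a fixed distribution and analyze the asymptotic behavior. Bandit methods compete with the best fixed distribution [2], or with sequences of distributions of bounded total variation [14].

The closest results beyond [10] are Avare [7] and SRG [8]. For smooth components with bounded gradients and stepsizes $1/k$, Avare has dynamic regret $O(T^{2/3})$. Applied with a fixed stepsize, its one-step lemmas give a long-run excess variance of $O(G^2(nL\eta)^{1/3})$, which again needs $\eta=O(1/(nL))$. SRG modifies the update of the stored norms. It permits stepsizes independent of $n$ when every $f_i$ is convex and $F$ is strongly convex. We do not improve SRG on that class. Our components may be nonconvex, and the upper bounds need no bound on their gradients.

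Several ideas used below come from other work. The stepsize $n^{-2/3}/L$ is known to suffice for nonconvex SAGA [13], which stores whole gradients. The Moreau envelope estimate in Lemma 2 is that of Davis and Drusvyatskiy [6]. Directed motion caused by unequal noise in two coordinates is the mechanism of Feynman's ratchet (see [9]), and noise-driven cycles of SGD are described in [3], [4]. Our ratchet is verified by the corrector method of periodic homogenization [1]. To our knowledge, ratchets have not previously been used to limit importance sampling.

## II. Adaptive Importance Sampling

At iteration $k$, a *sampler* selects a distribution $\boldsymbol p^k$ with positive entries. It may use internal randomness and all previously drawn indices and observed gradients. It then draws $i_k\sim\boldsymbol p^k$ and sets

$$\mathbf g_k=\frac{\nabla f_{i_k}(\mathbf w_k)}{np^k_{i_k}},\qquad \mathbf w_{k+1}=\mathbf w_k-\eta\mathbf g_k.\tag{3}$$

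Let $\mathbb E_k$ denote expectation over this draw, and write $\langle z\rangle=\frac1n\sum_i z_i$. Suppressing $k$, put $a_i=\|\nabla f_i(\mathbf w_k)\|$ and $q_i=np_i^k$. The second moments under the sampler, uniform sampling, and optimal sampling are

$$M_k=\langle a^2/q\rangle,\qquad M_k^{\mathcal U}=\langle a^2\rangle,\qquad M_k^*=\langle a\rangle^2.$$

Subtracting $\|\nabla F(\mathbf w_k)\|^2$ gives the variances $V_k$, $V_k^{\mathcal U}$ and $V_k^*$. Define

$$\Gamma_k=V_k^{\mathcal U}-V_k^*,\qquad X_k=V_k-V_k^*.$$

Thus $\Gamma_k$, the empirical variance of the $a_i$, is the largest possible gain over uniform sampling. The quantity $X_k\ge0$ is the sampler's *excess variance*.

**Algorithm 1** SGD-AIS [10]

1. **Input:** $\eta>0$, weights $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,1)$, a point $\mathbf w_1$, and a table $\boldsymbol\pi\in[0,\infty)^n$.
2. **For** $k=1,2,\dots$:
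   - Set $q_i=\alpha_k\pi_i/\langle\pi\rangle+1-\alpha_k$, or $q_i=1$ if $\boldsymbol\pi=0$.
   - Draw $i_k$ with probabilities $q_i/n$ and perform (3).
   - Set $\pi_{i_k}=\|\nabla f_{i_k}(\mathbf w_k)\|$.

The overhead is $O(n)$ memory and $O(\log n)$ time per iteration [10]. We measure the error of the table at the start of iteration $k$ by $s_k=\langle(a-\pi)^2\rangle^{1/2}$.

## III. Convergence Analysis

**Assumption 1.** *Each $\nabla f_i$ is $L_i$-Lipschitz, with $\frac1n\sum_iL_i^2\le L^2$. The value $F^*=\inf F$ is finite, and $F+\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda\in[0,L]$.*

The last condition always holds with $\lambda=L$, and it holds with $\lambda=0$ if $F$ is convex. We write

$$\Delta=F(\mathbf w_1)-F^*,\qquad \varepsilon=1-\overline\alpha,\qquad \omega_0=(nL^2\eta^2)^{1/3},\qquad \omega=(n^2L^2\lambda\eta^3)^{1/4}.$$

For a horizon $T\ge1$, let $\mathcal A[Y]=\frac1T\sum_{k=1}^T\mathbb E Y_k$. With the absolute constant $C_0$ of Lemma 2, put

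$$\zeta=C_0\Big(\frac{\omega_0^3}{\varepsilon}+\frac{\omega^4}{\varepsilon^2}\Big),\qquad R=C_0\Big(\frac{ns_1^2}{\varepsilon}+\frac{n^2L^2\eta\Delta}{\varepsilon^2}\Big).$$

Neither depends on $T$. All proofs appear in the supplementary materials.

### A. Upper Bound on the Variance

**Theorem 1.** *There are absolute constants $c,C_1>0$ such that, under Assumption 1, Algorithm 1 satisfies the following for every $T$.*

*(a) Suppose $\Gamma_k\ge\rho V_k^{\mathcal U}$ along the iterates for some $\rho\in(0,1]$, and*

$$\eta\le c\,\varepsilon\min\Big\{\Big(\frac{\underline\alpha\rho}{nL^2}\Big)^{1/2},\Big(\frac{\underline\alpha\rho}{n^2L^2\lambda}\Big)^{1/3}\Big\}.\tag{4}$$

*Then*

$$\mathcal A[V]\le\mathcal A[V^{\mathcal U}]-\frac{\underline\alpha}2\,\mathcal A[\Gamma]+\frac{10R}{\varepsilon T}.$$

*(b) Suppose $\alpha_k\equiv1-\varepsilon$ and $C_1(\omega_0+\omega)\le\varepsilon\le\frac12$. Then*

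$$\mathcal A[V]\le\mathcal A[V^*]+18\varepsilon\,\mathcal A[M^*]+\frac{16R}{\varepsilon T}.$$

The assumptions of [10] imply the hypothesis on $\Gamma_k$ in (a), since $V_k^{\mathcal U}\le G^2$. The admissible stepsize grows from order $1/(NL)$ to order $n^{-2/3}/L$ for every smooth objective, and to order $n^{-1/2}/L$ for convex ones. Part (b) needs no condition on the gradient norms. It places the long-run second moment within a factor $1+18\varepsilon$ of the optimum, which can be $n$ times smaller than under uniform sampling.

The next result concerns individual iterations.

**Theorem 2.** *Let Assumption 1 hold. Suppose $\max_ia_i\le G$ and $\Gamma_k\ge\rho G^2>0$ along the iterates of Algorithm 1.*

*(a) Under (4), the expected fraction of iterations $k\le T$ with $V_k>V_k^{\mathcal U}-\frac12\underline\alpha\rho G^2$ is at most*

$$\frac{25}{\varepsilon\rho}\Big(\zeta+\frac{2R}{TG^2}\Big).$$

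*(b) Allow varying stepsizes bounded by $\eta$, and put $t=L\eta N$. Whenever every index was drawn in the $N$ iterations before $k$,*

$$V_k\le V_k^{\mathcal U}-\gamma'G^2,\qquad \gamma'=\underline\alpha\rho-\overline\alpha\Big(\frac t\varepsilon+\frac{t^2}{\varepsilon^3}\Big).$$

*Moreover, $\gamma'$ exceeds the constant $\gamma$ in (2) whenever $\delta\le1$ and $0<t<\varepsilon\delta$.*

Part (b) implies Theorem 1 of [10] and removes its dependence on $\delta$.

### B. Lower Bound on the Variance

Write $h=L\eta$ and $\kappa=\lambda/L$. The sampler in the next theorem may have unlimited memory. It may also know $F$, $T$ and all the parameters.

**Theorem 3.** *There are absolute constants $c',C'>0$ with the following property. Let $n$ be a multiple of $16$, $G>0$, $0<\lambda\le L$, and $0<h\le c'\kappa$. There is a function $F$ on $\mathbb R^2$ with $\sup F-\inf F\le\eta G^2$ such that, for every sampler and every $T$, each statement below holds for some decomposition (1) satisfying Assumption 1 and $\|\nabla f_i\|\le G$ everywhere.*

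*(a) If $n^2\kappa^3h\ge C'$, then $\mathcal A[X]\ge c'G^2\min\{1,\omega\}$.*

*(b) At every point, the component gradient norms have mean at least $G/3$ and empirical variance at least $c'G^2$. Nevertheless,*

$$\mathcal A[V]\ge\mathcal A[V^{\mathcal U}]-C'G^2\Big(\frac1\omega+\sqrt{h/\kappa}\Big).$$

In (b), optimal sampling gains a fixed fraction of $G^2$ at every point. Take $\eta=A(n^2L^2\lambda)^{-1/3}$ with $A$ fixed, and let $\kappa\sqrt n\to\infty$. No sampler can then guarantee a gain above $(C'A^{-3/4}+o(1))G^2$. Hence the dependence of (4) on $n$, $L$ and $\lambda$ is optimal for $\lambda\gg L/\sqrt n$.

**Corollary 1.** *Consider all problems satisfying Assumption 1, $\|\nabla f_i\|\le G$ and $\Delta\le G^2/L$. If $n$ is a multiple of $16$ and $C'/(n^2\kappa^3)\le h\le c'\kappa$, then*

$$\inf_{\text{samplers}}\ \limsup_{T\to\infty}\ \sup_{\text{problems}}\ \mathcal A[X]=\Theta\Big(G^2\min\big\{1,(n^2L^2\lambda\eta^3)^{1/4}\big\}\Big).$$

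*For small $\omega$, SGD-AIS with $1-\alpha_k=2C_1\omega$ attains this order.*

For general smooth problems, where $\lambda=L$, the rate is $G^2\min\{1,\sqrt n\,(L\eta)^{3/4}\}$ on the range $C'n^{-2}\le L\eta\le c'$.

### C. Convergence Bounds

**Theorem 4.** *In the setting of Theorem 2(a), let $D=(1-\underline\alpha\rho/2)G^2$. Alternatively, in the setting of Theorem 1(b), suppose $M_k^*\le G_*^2$ along the iterates and let $D=(1+18\varepsilon)G_*^2$. In either case, with $B=\Delta/\eta+8L\eta R/\varepsilon$,*

$$\mathcal A\big[\|\nabla F\|^2\big]\le\frac{\eta LD}2+\frac BT.$$

*If $F$ is $\sigma$-strongly convex, the mean $\overline{\mathbf w}_T$ of the first $T$ iterates satisfies*

$$\mathbb E[F(\overline{\mathbf w}_T)-F^*]\le\frac{\eta LD}{4\sigma}+\frac B{2\sigma T}.$$

The limiting error has the same form as in Theorem 2 of [10], where $D=(1-\gamma)G^2$, and it now holds for stepsizes of order $n^{-1/2}/L$. The transient here is $O(1/T)$ for the averaged iterate, whereas [10] has a geometric transient in its smaller range of stepsizes.

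## IV. Conclusion

SGD-AIS reduces variance at stepsizes polynomially larger in $n$ than its original analysis allows. In the range of Corollary 1, its long-run excess variance is minimax optimal among all samplers.

The guarantees at these stepsizes concern time averages or most iterations, and the absolute constants are not optimized. We prove no matching lower bound when $n^2\kappa^3h$ is small, which includes convex $F$. Our hard objective is periodic, so better long-run bounds may also hold for a fixed objective with bounded level sets.

## References

[1] A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[2] Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. In *COLT*, 2018.

[3] P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. arXiv:1710.11029, 2017.

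[4] A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

[5] B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190, 1970.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

[7] A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In *NeurIPS*, 2020.

[8] A. El Hanchi, D. A. Stephens, and C. J. Maddison. Stochastic reweighted gradient descent. In *ICML*, 2022.

[9] C. Jarzynski and O. Mazonka. Feynman's ratchet and pawl: An exactly solvable model. *Physical Review E*, 59:6448, 1999.

[10] H. Liu, X. Wang, J. Li, and A. M.-C. So. Low-cost Lipschitz-independent adaptive importance sampling of stochastic gradients. In *ICPR*, 2020.

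[11] D. Needell, R. Ward, and N. Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In *NeurIPS*, 2014.

[12] G. Papa, P. Bianchi, and S. Clémençon. Adaptive sampling for incremental optimization using stochastic gradient descent. In *ALT*, 2015.

[13] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

[14] B. Zhao, L. Wang, Z. Liu, Z. Zhang, J. Zhou, C. Chen, and M. Kolar. Adaptive client sampling in federated learning via online learning with bandit feedback. *Journal of Machine Learning Research*, 26, 2025.

[15] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In *ICML*, 2015.

## Supplementary Materials

Below, $C$ denotes an absolute constant that may change between occurrences. Since $\langle q\rangle=1$, every sampler satisfies

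$$\big\langle(a-zq)^2/q\big\rangle=X_k+(\langle a\rangle-z)^2\qquad\text{for all }z\in\mathbb R.\tag{5}$$

### A. Variance and Staleness

**Lemma 1.** *At every iteration of Algorithm 1, with $\varepsilon_k=1-\alpha_k$,*

$$V_k\le V_k^{\mathcal U}-\alpha_k\Big(\Gamma_k-2s_k\sqrt{\Gamma_k}-\frac{s_k^2}{\varepsilon_k}\Big),\tag{6}$$

$$X_k\le\frac{(s_k+\varepsilon_k\langle a\rangle)^2}{\alpha_k^2\varepsilon_k}.\tag{7}$$

*Proof.* Let $e=a-\pi$ and $\tilde s=(s_k^2-\langle e\rangle^2)^{1/2}$. We have $q_i\ge\varepsilon_k$ and $\langle\pi\rangle q_i=\alpha_k\pi_i+\varepsilon_k\langle\pi\rangle$, also when $\boldsymbol\pi=0$. Hence

$$a_i-\langle\pi\rangle q_i=\varepsilon_k(a_i-\langle a\rangle)+\alpha_k(e_i-\langle e\rangle)+\langle e\rangle.$$

The first two terms have mean zero. Taking $z=\langle\pi\rangle$ in (5) gives

$$X_k\le\frac{(\varepsilon_k\sqrt{\Gamma_k}+\alpha_k\tilde s)^2+\langle e\rangle^2}{\varepsilon_k}-\langle e\rangle^2\le\varepsilon_k\Gamma_k+2\alpha_ks_k\sqrt{\Gamma_k}+\frac{\alpha_ks_k^2}{\varepsilon_k}.$$

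Since $V_k=V_k^{\mathcal U}-\Gamma_k+X_k$, this is (6).

For (7), take $z=\langle\pi\rangle/\alpha_k$, so that $a_i-zq_i=e_i-\varepsilon_k\langle\pi\rangle/\alpha_k$. Because $\langle\pi\rangle\le\langle a\rangle+s_k$, the root mean square of these numbers is at most $(s_k+\varepsilon_k\langle a\rangle)/\alpha_k$. Now apply (5). ∎

**Lemma 2.** *There is an absolute constant $C_0$ such that, under Assumption 1 and $L\eta\le1/48$, Algorithm 1 satisfies*

$$\mathcal A[s^2]\le\zeta\,\mathcal A[V]+R/T.$$

*Proof.* There are finitely many trajectories of length $T$, so all expectations are finite. Put

$$m=\frac n\varepsilon,\qquad \nu=\lambda+\frac1{48\eta m},\qquad K=\Big\lfloor\frac1{24\eta\nu}\Big\rfloor,\qquad \Lambda=\frac\Delta{\eta\nu^2}+\frac\eta\nu\sum_{k=1}^T\mathbb EV_k.$$

Then $\eta\nu\le1/24$, $K\ge1$ and $1/(48\eta\nu)\le K\le2m$.

The function $F$ is $L$-smooth, so

$$\mathbb E_kF(\mathbf w_{k+1})\le F(\mathbf w_k)-\eta\|\nabla F(\mathbf w_k)\|^2+\tfrac12L\eta^2M_k.$$

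Summing gives

$$\mathcal A[\|\nabla F\|^2]\le\frac\Delta{\eta T}+\frac{L\eta}2\mathcal A[M].\tag{8}$$

It follows that $\mathcal A[M]\le2\mathcal A[V]+2\Delta/(\eta T)$, and therefore

$$\frac\eta\nu\sum_{k=1}^T\mathbb EM_k\le2\Lambda.\tag{9}$$

*Step 1: distance to a proximal point, following [6].* Let $F_\nu(\mathbf w)=\min_{\mathbf z}\{F(\mathbf z)+\nu\|\mathbf z-\mathbf w\|^2\}$. Let $\hat{\mathbf w}_k$ be the minimizer for $\mathbf w=\mathbf w_k$, and put $d_k=\|\mathbf w_k-\hat{\mathbf w}_k\|$. Then $F^*\le F_\nu\le F$, $\nu d_1^2\le\Delta$, and $\nabla F(\hat{\mathbf w}_k)=2\nu(\mathbf w_k-\hat{\mathbf w}_k)$. Assumption 1 gives

$$(\nabla F(\mathbf w)-\nabla F(\mathbf z))\cdot(\mathbf w-\mathbf z)\ge-\lambda\|\mathbf w-\mathbf z\|^2.\tag{10}$$

Thus $\nabla F(\mathbf w_k)\cdot(\mathbf w_k-\hat{\mathbf w}_k)\ge\nu d_k^2$. Using $\hat{\mathbf w}_k$ as a candidate in $F_\nu(\mathbf w_{k+1})$, we obtain

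$$\mathbb E_kF_\nu(\mathbf w_{k+1})\le F_\nu(\mathbf w_k)-2\eta\nu^2d_k^2+\nu\eta^2M_k.$$

Summation and (9) yield $\sum_{k\le T}\mathbb Ed_k^2\le2\Lambda$.

*Step 2: motion within a window.* Fix $k\le T$ and let $k'=\min\{k+K,T\}$. Set

$$\mathbf e_j=\mathbf w_j-\hat{\mathbf w}_k,\qquad O_k=\max_{k\le j\le k'}\|\mathbf e_j\|,\qquad \boldsymbol\xi_j=\mathbf g_j-\nabla F(\mathbf w_j).$$

By (10) and $d_k\le O_k$, we have $-\mathbf e_j\cdot\nabla F(\mathbf w_j)\le3\nu O_k^2$ in this window. Expand $\|\mathbf e_{j+1}\|^2$, sum, and use $6\eta\nu K\le1/4$. This gives

$$O_k^2\le d_k^2+\frac14O_k^2+2\eta\max_{k\le l\le k'}\Big|\sum_{j=k}^{l-1}\mathbf e_j\cdot\boldsymbol\xi_j\Big|+\eta^2\sum_{j=k}^{k'-1}\|\mathbf g_j\|^2.$$

Davis's inequality [5] states that real martingale differences $Y_j$ satisfy $\mathbb E\max_l|\sum_{j\le l}Y_j|\le C\,\mathbb E(\sum_jY_j^2)^{1/2}$. The third term therefore has expectation at most

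$$C\eta\,\mathbb E\Big[O_k\Big(\sum_{j=k}^{k'-1}\|\boldsymbol\xi_j\|^2\Big)^{1/2}\Big]\le\frac14\mathbb EO_k^2+C\eta^2\sum_{j=k}^{k'-1}\mathbb EV_j.$$

Hence $\mathbb EO_k^2\le2\mathbb Ed_k^2+C\eta^2\sum_{j=k}^{k'-1}\mathbb EM_j$. By Step 1, (9) and $K\le1/(24\eta\nu)$,

$$K\,\mathbb EO_1^2+\sum_{k=1}^T\mathbb EO_k^2\le C\Lambda.\tag{11}$$

*Step 3: motion since the last draw.* Fix $i$. Let $\tau_k$ be the last iteration before $k$ at which $i$ was drawn, with $\tau_k=1$ if there is none. Put $k_j=\max\{k-jK,1\}$. Splitting the path at these times gives

$$\|\mathbf w_k-\mathbf w_{\tau_k}\|\le2\sum_{j\ge0}O_{k_{j+1}}\mathbf 1\{\tau_k<k_j\}.$$

The event $\tau_k<k_j$ requires $k_j=k-jK\ge2$, and it implies that $i$ is not drawn at iterations $k_j,\dots,k-1$. The variable $O_{k_{j+1}}$ is determined by the draws before iteration $k_j+K$.

Each draw selects $i$ with conditional probability at least $1/m$. Given the draws before $k_j+K$, the event therefore has probability at most $\exp(-(j-1)K/m)\le\exp(2-jK/m)$. For $j\le1$ this bound is trivial.

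For fixed $j$, as $k$ ranges over $jK+2,\dots,T$, the index $k_{j+1}$ equals $1$ at most $K$ times and takes every other value at most once. Minkowski's inequality and (11) give

$$\Big(\sum_{k\le T}\mathbb E\|\mathbf w_k-\mathbf w_{\tau_k}\|^2\Big)^{1/2}\le C\sqrt\Lambda\sum_{j\ge0}\exp\Big(-\frac{jK}{2m}\Big)\le C\frac mK\sqrt\Lambda\le Cm\eta\nu\sqrt\Lambda.$$

Finally, $|a_i-\pi_i|$ is at most $L_i\|\mathbf w_k-\mathbf w_{\tau_k}\|$, plus the initial error of entry $i$ if $i$ has not yet been drawn. The expected number of iterations in the latter case is at most $m$. Squaring and averaging over $i$ gives

$$\sum_{k\le T}\mathbb Es_k^2\le2ms_1^2+CL^2m^2\eta\Delta+CL^2(m\eta^2+m^2\lambda\eta^3)\sum_{k\le T}\mathbb EV_k.$$

This is the claim. ∎

### B. Proofs of Theorems 1, 2 and 4

*Proof of Theorem 1.* For small $c$ and large $C_1$, either hypothesis implies $L\eta\le1/48$.

(a) For small $c$, condition (4) gives $x:=5\zeta/\varepsilon\le\underline\alpha\rho/8$. Substitute $2s_k\sqrt{\Gamma_k}\le\Gamma_k/4+4s_k^2$ in (6) and apply Lemma 2:

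$$(1-x)\mathcal A[V]\le\mathcal A[V^{\mathcal U}]-\tfrac34\underline\alpha\,\mathcal A[\Gamma]+\frac{5R}{\varepsilon T}.$$

The difference of the first two terms on the right lies in $[0,\mathcal A[V^{\mathcal U}]]$. The claim follows from $(1-x)^{-1}\le1+2x\le2$ and $2x\,\mathcal A[V^{\mathcal U}]\le\frac14\underline\alpha\,\mathcal A[\Gamma]$.

(b) For large $C_1$, we have $8\zeta/\varepsilon\le\varepsilon$. Since $\alpha_k\ge1/2$, (7) gives $X_k\le8\varepsilon M_k^*+8s_k^2/\varepsilon$. Lemma 2 and $V_k\le X_k+M_k^*$ then give

$$(1-\varepsilon)\mathcal A[X]\le9\varepsilon\,\mathcal A[M^*]+\frac{8R}{\varepsilon T}.$$

Now use $\varepsilon\le1/2$. ∎

*Proof of Theorem 2.* (a) By (6), an iteration with $s_k^2\le\varepsilon\rho G^2/25$ gains at least $\alpha_k\Gamma_k/2$. Lemma 2, Theorem 1(a) and $\zeta\le\varepsilon/40$ give $\mathcal A[s^2]\le\zeta G^2+2R/T$. Apply Markov's inequality.

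(b) Each step has length at most $\eta G/\varepsilon$, so $s_k\le tG/\varepsilon$. Also $\Gamma_k\le G^2/4$, since $a_i\in[0,G]$. Substitution in (6) proves the bound. If $\delta\le1$ and $0<t<\varepsilon\delta$, then

$$\frac t{\varepsilon^3\delta-\varepsilon^2t}\ge\frac t{\varepsilon^3(1-t)}\ge\frac{t+t^2}{\varepsilon^3}>\frac t\varepsilon+\frac{t^2}{\varepsilon^3}.$$

Hence $\gamma'>\gamma$. ∎

*Proof of Theorem 4.* In both cases, Theorem 1 gives $\mathcal A[M]\le D+16R/(\varepsilon T)$. Substitute this in (8). For strongly convex $F$, use $F-F^*\le\|\nabla F\|^2/(2\sigma)$ and Jensen's inequality. ∎

### C. A Periodic Ratchet

The next lemma supplies a bounded potential on which noise in $y$ produces steady progress in $x$.

**Lemma 3.** *There are real trigonometric polynomials $U,\chi$ on $\mathbb R^2$ and a constant $c_0>0$ such that $|U|\le\frac12$, $\|\nabla U\|\le1$, $\|\nabla^2U\|\le1$, and $\Psi(x,y)=x+\chi(x,y)$ satisfies*

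$$\partial_y^2\Psi-\nabla U\cdot\nabla\Psi\ge c_0\qquad\text{on }\mathbb R^2.$$

*Proof.* Take $\mathbf b_1=(-2,1)$, $\mathbf b_2=(6,3)$ and $\mathbf b_3=(-4,-4)$, which sum to zero. With $\theta_j=\mathbf b_j\cdot(x,y)$, set

$$U_0=\sum_j\sin\theta_j,\qquad \chi_1=-\sum_jA_j\cos\theta_j,\qquad (A_1,A_2,A_3)=\big(-2,\tfrac23,-\tfrac14\big).$$

Then $\partial_y^2\chi_1=\partial_xU_0$. Next, let

$$Q=\nabla U_0\cdot\nabla\chi_1=\sum_{i,j}(\mathbf b_i\cdot\mathbf b_j)A_j\cos\theta_i\sin\theta_j.$$

Every frequency of $Q$ has a nonzero second coordinate. So there is a trigonometric polynomial $\chi_2$ with the same frequencies and $\partial_y^2\chi_2=Q$.

The frequencies of $P=\nabla U_0\cdot\nabla\chi_2$ have the form $\pm\mathbf b_i\pm\mathbf b_j\pm\mathbf b_l$. Three numbers from $\{\pm1,\pm3,\pm4\}$ sum to zero only if they are $\pm(1,3,-4)$ in some order. In that case the whole frequency vanishes. Hence $P-\overline P=\partial_y^2\chi_3$ for a trigonometric polynomial $\chi_3$, where the bar denotes the mean over $[0,2\pi]^2$.

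To compute $\overline P$, note that $(\partial_x^2+\partial_y^2)U_0=\partial_y^2W$ for $W=5\sin\theta_1+5\sin\theta_2+2\sin\theta_3$. Integration by parts gives $\overline P=-\overline{WQ}$.

The mean of $\sin\theta_l\cos\theta_i\sin\theta_j$ is $-1/4$ for distinct $i,j,l$ and is zero otherwise. Also $\mathbf b_2\cdot\mathbf b_3=-36$, $\mathbf b_1\cdot\mathbf b_3=4$ and $\mathbf b_1\cdot\mathbf b_2=-9$. Therefore

$$\overline P=\tfrac14\Big[5(-36)\tfrac5{12}+5(4)\big(-\tfrac94\big)+2(-9)\big(-\tfrac43\big)\Big]=-24.$$

Now let $U=\mu U_0$ and $\chi=\mu\chi_1+\mu^2\chi_2+\mu^3\chi_3$. The identities above give

$$\partial_y^2\Psi-\nabla U\cdot\nabla\Psi=24\mu^3-\mu^4\,\nabla U_0\cdot\nabla\chi_3.$$

A sufficiently small fixed $\mu>0$ meets all the requirements. ∎

### D. The Hard Problems

It suffices to treat $L=2$ and $G=3$. Indeed, replacing $f_i(\mathbf w)$ by $\frac{2G^2}{9L}f_i(\frac{3L}{2G}\mathbf w)$ gives general $L$ and $G$. At equal $h$ and $\kappa$ the trajectories correspond, and all variances are multiplied by $G^2/9$.

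With this normalization, $\eta=h/2$. Define

$$r=\sqrt{\eta/\kappa},\qquad v=\eta/r=\sqrt{\eta\kappa}\le r,\qquad F(\mathbf w)=\eta\,U(\mathbf w/r).$$

Then $\|\nabla F\|\le v$, $\|\nabla^2F\|\le\kappa\le\min\{1,\lambda\}$, and $\sup F-\inf F\le\eta$. Also

$$n\eta v=\omega^2/\sqrt8.\tag{12}$$

Fix a width $\beta\le1/25$ with $r\le\beta/4$, and a number $J$ of index pairs. For each $\ell\in\mathbb Z$, independently draw a uniform subset $S_\ell\subset\{1,\dots,J\}$ of size $J/4$. Define $\psi_j$ by $\psi_j(0)=0$ and

$$\psi_j'((\ell+t)\beta)=\beta\big[(1-t)\mathbf 1\{j\in S_\ell\}+t\,\mathbf 1\{j\in S_{\ell+1}\}\big],\qquad0\le t<1.$$

Each $\psi_j'$ is $1$-Lipschitz with values in $[0,\beta]$. Pair $j$ consists of the indices $2j-1$ and $2j$. Writing $\mathbf w=(x,y)$, we use two designs.

- **Design A.** Here $J=n/4$, and pair $j$ has components $F\pm\psi_j(x)$. The other $n/2$ components are $F\pm2\sqrt2\,y$, with each sign used equally often.
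- **Design B.** Here $J=n/2$, and pair $j$ has components $F\pm(\psi_j(x)+\sqrt2\,y)$.

Both designs average to $F$, satisfy Assumption 1, and have gradient norms at most $3$. In both,

$$|\langle a\rangle-\sqrt2|\le2\beta,\qquad\langle|\partial_yf|\rangle\ge\sqrt2-2\beta.\tag{13}$$

Expectations now include the random sets. A lower bound for this average holds for at least one realization of the sets. We may assume $\mathcal A[X]<\infty$, since otherwise both variance bounds in Theorem 3 are immediate.

Let $\ell_k=\lfloor x_k/\beta\rfloor$ be the current *cell*. A draw from pair $j$ at iteration $k$ *exposes* whether $j\in S_{\ell_k}$ and whether $j\in S_{\ell_k+1}$. These indicators determine the observed gradient.

Let $\mathcal G_k$ be generated by the sampler's internal randomness and by all indices drawn and indicators exposed before iteration $k$. Both $\mathbf w_k$ and $\boldsymbol p^k$ are $\mathcal G_k$-measurable. Given the internal randomness, a history has the same probability under all families of sets consistent with it. Thus, given $\mathcal G_k$, the sets are independent, and each is uniform subject to its exposed indicators.

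Fix $\tau>0$. Call a cell $\ell$ *crowded* at time $k$ if at least $\tau$ iterations $l<k$ had $i_l\le2J$ and $|\ell_l-\ell|\le1$. The sets $\mathcal C_k$ of crowded cells increase with $k$, and

$$|\mathcal C_T|\le3H/\tau,\qquad H=\#\{k\le T:i_k\le2J\}.$$

Call a pair *fresh* if neither of its two indicators for the current cell has been exposed. If $\ell_k\notin\mathcal C_k$, fewer than $\tau$ pairs fail to be fresh.

The sampler controls the noise, so it might try to stop the ratchet and remain in crowded cells. The next lemma shows that doing so costs variance.

**Lemma 4.** *There are absolute constants $\beta_0\le1/25$, $c_1$, $c_2\le1/4$ and $C_2$, all positive, with the following property. Suppose $\beta\le\beta_0$ and $r\le c_2\beta$, and put $W_k=(\mathbb E[X_k\mid\mathcal G_k]-c_1)_+$. In either design, every sampler satisfies*

$$P_{\rm cr}:=\frac1T\sum_{k=1}^T\mathbb P(\ell_k\in\mathcal C_k)\le C_2\Big(\frac{\beta\,\mathbb EH}{\eta v\tau T}+\frac r\beta+\mathcal A[W]\Big).$$

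*Proof. Step 1: drift.* Let $\tilde{\mathbf g}_k$ be the nearer of $(0,\pm\sqrt2)$ to $\mathbf g_k$, and put $D_k=\|\mathbf g_k-\tilde{\mathbf g}_k\|$. For every $\boldsymbol p^k$, the second coordinate of $\mathbf g_k$ has expected absolute value $\langle|\partial_yf|\rangle$. By (13),

$$\mathbb E_kD_k^2=X_k+\langle a\rangle^2-2\sqrt2\,\langle|\partial_yf|\rangle+2\le X_k+16\beta.\tag{14}$$

Let $\mathbf u_k=\mathbf w_k/r$. Then $\mathbf u_{k+1}=\mathbf u_k-v\mathbf g_k$ and $\mathbb E_k\mathbf g_k=v\nabla U(\mathbf u_k)$. Consider the remainder

$$\mathcal R(\mathbf z)=\Psi(\mathbf u_k+\mathbf z)-\Psi(\mathbf u_k)-\nabla\Psi(\mathbf u_k)\cdot\mathbf z.$$

The first three derivatives of $\Psi$ are bounded. Taylor's theorem and $\|\nabla\mathcal R(\mathbf z)\|\le C\|\mathbf z\|$ give

$$\mathcal R(-v\tilde{\mathbf g}_k)\ge v^2\partial_y^2\Psi(\mathbf u_k)-Cv^3,$$

$$|\mathcal R(-v\mathbf g_k)-\mathcal R(-v\tilde{\mathbf g}_k)|\le Cv^2D_k(1+D_k)\le v^2\big(c_0/2+CD_k^2\big).$$

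Set $Z_k=r\Psi(\mathbf u_k)$. Lemma 3, (14), $v\le\beta$ and $rv^2=\eta v$ imply

$$\mathbb E_k[Z_{k+1}-Z_k]\ge\eta v\big(c_0/2-C(\beta+X_k)\big).$$

Choose $\beta_0$ and $c_1$ so that $C(\beta_0+c_1)\le c_0/4$ for this constant $C$. Since also $|Z_{k+1}-Z_k|\le C\eta\|\mathbf g_k\|$, conditioning on $\mathcal G_k$ yields

$$\begin{aligned}\mathbb E[Z_{k+1}-Z_k\mid\mathcal G_k]&\ge\eta v\,(c_0/4-CW_k),\\ \mathbb E[(Z_{k+1}-Z_k)^2\mid\mathcal G_k]&\le C\eta^2(1+W_k).\end{aligned}\tag{15}$$

*Step 2: time in crowded cells.* Choose $c_2$ with $c_2\sup|\chi|\le1$, so that $|Z_k-x_k|\le\beta$. Let $I_\ell=[(\ell-1)\beta,(\ell+2)\beta]$ and

$$\Phi_k(z)=\int_{-\infty}^z\max_{\ell\in\mathcal C_k}\Big(1-\frac{\operatorname{dist}(t,I_\ell)}\beta\Big)_+dt,$$

where an empty maximum is zero. This function is $\mathcal G_k$-measurable. Its derivative lies in $[0,1]$, is $1/\beta$-Lipschitz, and equals $1$ at $Z_k$ if $\ell_k\in\mathcal C_k$. By (15) and $\eta/v=r\le\beta$,

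$$\mathbb E[\Phi_k(Z_{k+1})-\Phi_k(Z_k)\mid\mathcal G_k]\ge\eta v\Big(\frac{c_0}4\mathbf 1\{\ell_k\in\mathcal C_k\}-CW_k-C\frac r\beta\Big).$$

On the other hand, $0\le\Phi_k\le\Phi_{k+1}$ and $\Phi_T\le4\beta|\mathcal C_T|$. Therefore

$$\sum_{k=1}^T\big[\Phi_k(Z_{k+1})-\Phi_k(Z_k)\big]\le\Phi_T(Z_{T+1})\le\frac{12\beta H}\tau.$$

Taking expectations and combining the last two displays proves the lemma. ∎

### E. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(a).* Use Design A with $\tau=J/8=n/32$ and $\beta=c_3\min\{1,\omega\}$. Here $c_3\le\beta_0$ is fixed so that $C_2(272c_3^2+c_3)\le1/4$. We have

$$r\le\sqrt{h/\kappa},\qquad r/\omega\le(n^2\kappa^3h)^{-1/4}.$$

Thus small $c'$ and large $C'$ ensure $r/\beta\le\min\{c_2,1/(4C_2)\}$. If $\mathcal A[X]>\beta$ we are done, so assume $\mathcal A[X]\le\beta$.

By (5), $X_k$ is the mean over $i$ of the nonnegative terms

$$T_i=\frac{(a_i-\langle a\rangle q_i)^2}{q_i}.$$

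By (13), $1.3\le\langle a\rangle\le1.5$. For $i\le2J$ we have $a_i\le5\beta/4$, so

$$T_i\ge\langle a\rangle^2q_i-2\langle a\rangle a_i\ge q_i-4\beta.$$

Hence $\sum_{i\le2J}p_i^k\le X_k+2\beta$, which gives $\mathbb EH\le3\beta T$. Lemma 4, (12) and $\mathcal A[W]\le\mathcal A[X]$ now give

$$P_{\rm cr}\le C_2\big(96\sqrt8\,\beta^2/\omega^2+r/\beta+\beta\big)\le\tfrac12.$$

Suppose $\ell_k\notin\mathcal C_k$. At least $7n/16$ indices belong to fresh pairs. Each of $S_{\ell_k}$ and $S_{\ell_k+1}$ has fewer than $J/8$ exposed indicators. Given $\mathcal G_k$, the two indicators of a fresh pair are therefore independent, and each equals $1$ with probability in $[1/8,2/7]$.

Let $i$ belong to a fresh pair. If both indicators are $0$, then $a_i\le\beta/4$. If both are $1$, then $a_i\ge3\beta/4$. Each event has conditional probability at least $1/64$. Since $q_i$ is $\mathcal G_k$-measurable, we may distinguish two cases.

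- If $q_i\ge\beta/3$, the first event gives $\langle a\rangle q_i-a_i\ge q_i/2$, so $T_i\ge\beta/12$.
- If $q_i<\beta/3$, the second event gives $a_i-\langle a\rangle q_i\ge\beta/4$, so $T_i\ge3\beta/16$.

Consequently,

$$\mathcal A[X]\ge(1-P_{\rm cr})\cdot\frac7{16}\cdot\frac1{64}\cdot\frac\beta{12},$$

which proves (a). ∎

*Proof of Theorem 3(b).* Use Design B with $\tau=n/\omega$. Fix an absolute $\beta\le\beta_0$ with $4\beta^2\le\min\{c_1,1/C_2\}$. For small $c'$, we have $r\le\min\{c_2\beta,\beta^2/68\}$. If $i$ belongs to pair $j$, then

$$\Big|a_i-\sqrt{2+\psi_j'(x)^2}\Big|\le r,\qquad|a_i-\sqrt2|\le2\beta.\tag{16}$$

In particular, $\langle a\rangle\ge1=G/3$.

At every $x$, at least half of the pairs have $\psi_j'=0$, and at least a quarter have $\psi_j'\ge\beta/2$. The values of $(2+\psi_j'^2)^{1/2}$ in these two groups differ by at least $\beta^2/12$. Their standard deviation over all pairs is thus at least $\beta^2/(12\sqrt8)\ge\beta^2/34$. By (16), the $a_i$ have standard deviation at least $\beta^2/68$. This proves the first assertion.

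For the second, let $Y_k=\mathbb E[V_k-V_k^{\mathcal U}\mid\mathcal G_k]$, with positive and negative parts $Y_k^\pm$. Since $V_k-V_k^{\mathcal U}=X_k-\Gamma_k$ and $\Gamma_k\le4\beta^2\le c_1$, we have $W_k\le Y_k^+$.

Put $\hat a_i=\mathbb E[a_i^2\mid\mathcal G_k]^{1/2}$. By the Cauchy–Schwarz inequality,

$$Y_k=\langle\hat a^2/q\rangle-\langle\hat a^2\rangle\ge-\big(\langle\hat a^2\rangle-\langle\hat a\rangle^2\big).$$

So $Y_k^-$ is at most the empirical variance of the $\hat a_i$. By (16), that variance never exceeds $4\beta^2$.

Given $\mathcal G_k$, the law of $\psi_j'(x_k)$ is the same for all fresh pairs. Let $a^\circ$ be their common value of $\mathbb E[2+\psi_j'(x_k)^2\mid\mathcal G_k]^{1/2}$, or $\sqrt2$ if no pair is fresh. By (16), $|\hat a_i-a^\circ|$ is at most $r$ on fresh pairs and at most $3\beta$ on all pairs. If $\ell_k\notin\mathcal C_k$, the empirical variance is therefore at most $r^2+18\beta^2\tau/n\le r^2+1/\omega$.

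Combining the two bounds with Lemma 4, $H\le T$ and (12) gives

$$\mathcal A[Y^-]\le4\beta^2P_{\rm cr}+r^2+\frac1\omega\le\frac{\sqrt8\,\beta}\omega+\frac r\beta+\mathcal A[Y^+]+r^2+\frac1\omega.$$

Hence $\mathcal A[V]-\mathcal A[V^{\mathcal U}]=\mathcal A[Y^+]-\mathcal A[Y^-]\ge-C(1/\omega+r)$. Since $r\le\sqrt{h/\kappa}$, this proves (b). ∎

*Proof of Corollary 1.* We may take $c'\le1\le C'$. The problems in Theorem 3(a) have $\Delta\le\eta G^2\le G^2/L$, so they give the lower bound.

For the upper bound, $n^2\kappa^3h\ge1$ is equivalent to $\omega_0\le\omega$. If $2C_1\omega\le1/2$, apply Theorem 1(b) with $\varepsilon=2C_1\omega$ and a fixed initial table. Then $M_k^*\le G^2$, and $R$ is bounded uniformly over the class. The long-run excess is therefore at most $36C_1\omega G^2$.

Otherwise, uniform sampling gives $X_k=\Gamma_k\le G^2=O(G^2\min\{1,\omega\})$. ∎
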